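\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ex}[dfn]{Example}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}

\newcommand{\Prop}{\mathbf{Prop}}
\newcommand{\Nom}{\mathbf{Nom}}
\newcommand{\agent}{\mathbf{A}}
\newcommand{\Dia}{\Diamond}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LEL}{\mathcal{L}_{\mathrm{EL}}}
\newcommand{\LAK}{\mathcal{L}_{\mathrm{AK}}}
\newcommand{\TAK}{\mathbf{T}_{\mathrm{AK}}}
\newcommand{\TN}{\mathbf{T}_{\mathrm{N}}}
\newcommand{\acc}[1]{\mathrel{\triangleright_{#1}}}

\title{Short Proofs of Embedding and Decidability\\ for Agent-Knowledge Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agent-knowledge logic is a two-dimensional hybrid logic introduced by
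Nishimura (2024), whose main theorem embeds epistemic logic into it. We prove
this theorem with a single induction, using the fact that every epistemic
model is a reduct of an agent-knowledge model. We also give a short proof that
agent-knowledge logic, over the class of all its models, has a sound, complete
and terminating tableau calculus. Our calculus differs from the 2024 one,
whose rules as printed are neither terminating nor complete. It fixes the
equalities between nominals at the start and needs no equality rules.
\end{abstract}

\section{Introduction}

Epistemic logic, which goes back to Hintikka \cite{hintikka}, has one
knowledge operator $K_i$ for each agent $i$. Another approach is to evaluate a
formula at an agent together with an epistemic alternative, and to have just
one operator, read ``I know that.'' This is done in the Facebook logic of
Seligman et al.\ \cite{seligman}. Nishimura \cite{nishimura} obtained
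\emph{agent-knowledge logic} by combining it with an idea of Li et al.\
\cite{li}: each propositional variable depends on only one of the two
coordinates.

For instance, let the nominal $a$ name Beth, and let $p_K$ stand for ``the
library is closed.'' Then ``Beth knows that the library is closed'' becomes
\[
  @_a \Box_K p_K .
\]
The main theorem of \cite{nishimura}, Theorem 4.1 there, says that rewriting
every $K_i$ in this manner preserves and reflects validity. Its proof
constructs an agent-knowledge model from an epistemic model and an epistemic
model from an agent-knowledge model. Each construction has its own truth
lemma, proved by its own induction.

One induction suffices. The second construction only forgets structure, and it
is \emph{surjective}, so its truth lemma gives both directions of the theorem.
The modal step of that lemma is a chain of three equivalences, with no case
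distinction. The two constructions are Nishimura's, up to minor changes. The
pattern of argument, a truth lemma together with a surjective map on models,
is standard in the theory of logic translations; see Cerioli and Meseguer
\cite{cerioli} and Mossakowski et al.\ \cite{mossakowski}. Our contribution to
this theorem is the shorter proof that results from applying it.

The other result announced in \cite{nishimura} is a terminating tableau
calculus, from which decidability follows. The argument outlined there follows
Bolander and Blackburn \cite{bolander}. It uses four equality rules, two
equivalence relations on nominals, and representatives called urfathers. We
remove all of these by deciding, before the tableau starts, which nominals
have the same denotation. The countermodel can then be read directly from an
open branch. Some change to the calculus is necessary, as the two examples in
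Section \ref{seccompare} show.

All numbering and comparisons refer to the 2024 text \cite{nishimura}. There
is also a longer journal version \cite{journal}, whose abstract announces the
same two results. We have not seen its full text and make no claim about its
rules or proofs.

Section \ref{secpre} recalls the two logics. Section \ref{secembed} contains
the whole proof of the embedding theorem. Section \ref{sectableau}, which is
independent of it, treats the tableau calculus, and Section \ref{secfuture}
mentions what we leave open.

\section{Preliminary}
\label{secpre}

\subsection{Epistemic Logic}

\begin{dfn}
Fix disjoint sets $\Prop$ of variables and $\agent$ of agents. The language
$\LEL$ is given by
\[
  \varphi ::= p \mid \neg\varphi \mid \varphi\land\varphi \mid K_i\varphi
  \qquad (p\in\Prop,\ i\in\agent).
\]
An \emph{EL model} $\N=(W,(Q_i)_{i\in\agent},U)$ consists of a non-empty set
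$W$, binary relations $Q_i$ on $W$, and a map $U:\Prop\to\mathcal{P}(W)$. The
Boolean connectives are classical, and
\begin{align*}
  \N,w\models p &\iff w\in U(p),\\
  \N,w\models K_i\varphi &\iff \N,z\models\varphi \text{ whenever } wQ_iz.
\end{align*}
We write $\models_{\mathrm{EL}}\varphi$ if $\varphi$ is true at all points of
all EL models.
\end{dfn}

\subsection{Agent-Knowledge Logic}

The next two definitions are those of \cite[Section 3]{nishimura}. The letter
$s$ always ranges over the two \emph{sorts} $A$ and $K$.

\begin{dfn}
Fix pairwise disjoint sets $\Prop_A,\Prop_K$ of variables and $\Nom_A,\Nom_K$
of nominals. The language $\LAK$ is given by
\[
  \varphi ::= p \mid c \mid \neg\varphi \mid \varphi\land\varphi
  \mid \Box_s\varphi \mid @_c\varphi
  \qquad (p\in\Prop_A\cup\Prop_K,\ c\in\Nom_A\cup\Nom_K).
\]
The connectives $\lor$, $\to$ and $\Dia_s=\neg\Box_s\neg$ have their usual
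meanings.
\end{dfn}

\begin{dfn}
An \emph{AK model} $\M=(W_A,W_K,(R_y)_{y\in W_K},(S_x)_{x\in W_A},V)$ consists
of non-empty sets $W_A$ and $W_K$, binary relations $R_y$ on $W_A$ and $S_x$
on $W_K$, and a valuation $V$. The valuation sends each $p\in\Prop_s$ to a
subset of $W_s$ and each $c\in\Nom_s$ to a singleton $\{c^V\}\subseteq W_s$.
The Boolean connectives are classical, and
\begin{align*}
  \M,(x,y)\models q &\iff x\in V(q) && (q\in\Prop_A\cup\Nom_A),\\
  \M,(x,y)\models q &\iff y\in V(q) && (q\in\Prop_K\cup\Nom_K),\\
  \M,(x,y)\models\Box_A\varphi &\iff \M,(z,y)\models\varphi
     \text{ whenever } xR_yz,\\
  \M,(x,y)\models\Box_K\varphi &\iff \M,(x,z)\models\varphi
     \text{ whenever } yS_xz,\\
  \M,(x,y)\models @_a\varphi &\iff \M,(a^V,y)\models\varphi && (a\in\Nom_A),\\
  \M,(x,y)\models @_k\varphi &\iff \M,(x,k^V)\models\varphi && (k\in\Nom_K).
\end{align*}
We write $\models_{\mathrm{AK}}\varphi$ if $\varphi$ is true at all pairs of
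all AK models.
\end{dfn}

\section{Embedding Epistemic Logic}
\label{secembed}

Our goal is the following statement, in which $T$ is the translation defined
just below it.

\begin{thm}[{\cite[Theorem 4.1]{nishimura}}]
\label{thmembed}
Every $\varphi\in\LEL$ satisfies
\[
  \models_{\mathrm{EL}}\varphi \iff \models_{\mathrm{AK}}T(\varphi).
\]
\end{thm}

\begin{dfn}
Fix injections $\Prop\to\Prop_K$ and $\agent\to\Nom_A$, both written $T$, and
put
\[
  T(\neg\varphi)=\neg T(\varphi),\qquad
  T(\varphi\land\psi)=T(\varphi)\land T(\psi),\qquad
  T(K_i\varphi)=@_{T(i)}\Box_K T(\varphi).
\]
\end{dfn}

Nishimura takes the two maps to be bijections, and credits the clause for
$K_i$ to Sano \cite{sano2011}. The next definition and lemma correspond to
Definition 4.6 and Lemma 4.7 of \cite{nishimura}.

\begin{dfn}
The \emph{reduct} of an AK model $\M$ is the EL model
\[
  \M^\flat=\bigl(W_K,\ (S_{T(i)^V})_{i\in\agent},\ p\mapsto V(T(p))\bigr).
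\]
\end{dfn}

\begin{lem}
\label{lemreduct}
For every AK model $\M$, every $\varphi\in\LEL$ and every
$(x,y)\in W_A\times W_K$,
\[
  \M,(x,y)\models T(\varphi) \iff \M^\flat,y\models\varphi .
\]
\end{lem}

\begin{proof}
We use induction on $\varphi$, for all pairs at once. For a variable $p$, both
sides say that $y\in V(T(p))$. The Boolean steps hold because $T$ commutes
with $\neg$ and $\land$. For $K_i\psi$, put $e=T(i)^V$. Then
\begin{align*}
  \M,(x,y)\models @_{T(i)}\Box_KT(\psi)
  &\iff \M,(e,z)\models T(\psi)\text{ whenever } yS_ez\\
  &\iff \M^\flat,z\models\psi\text{ whenever } yS_ez\\
  &\iff \M^\flat,y\models K_i\psi . \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmembed}]
By the lemma, and since $W_A$ is never empty, $T(\varphi)$ is valid exactly
when $\varphi$ is true at all points of all reducts. But every EL model
$(W,(Q_i)_{i\in\agent},U)$ is a reduct. Take $*\notin\agent$ and put
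\[
  W_A=\agent\cup\{*\},\qquad W_K=W,\qquad S_i=Q_i,\qquad
  T(i)^V=i,\qquad V(T(p))=U(p),
\]
which is possible because $T$ is injective. Let $S_*$ be the identity
relation, and choose the $R_y$ and the remaining values of $V$ arbitrarily.
\end{proof}

The point $*$ only keeps $W_A$ non-empty when $\agent$ is empty. The same
proof covers the frame conditions of \cite[Proposition 4.8]{nishimura}, and so
the usual logics of knowledge and belief.

\begin{cor}
Choose any of the properties reflexive, serial, symmetric, transitive and
Euclidean. Theorem \ref{thmembed} remains true when all $Q_i$ in EL models and
all $S_x$ in AK models are required to have the chosen properties.
\end{cor}

\begin{proof}
Each relation of a reduct is one of the $S_x$. In the model just constructed,
each $S_x$ is some $Q_i$ or is the identity, which has all five properties. So
the reducts of the permitted AK models are exactly the permitted EL models,
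and Lemma \ref{lemreduct} applies as before.
\end{proof}

\section{Proof System}
\label{sectableau}

We now give a tableau calculus $\TN$ for the class of all AK models. It works
on formulas in negation normal form (NNF). These are built from variables,
nominals and their negations by $\land$, $\lor$, $\Box_s$, $\Dia_s$ and $@_c$.
An equivalent NNF of any formula is computed by the usual dualities and the
equivalence of $\neg @_c\varphi$ with $@_c\neg\varphi$. We write $|\varphi|$
for the length of $\varphi$.

Some notation lets us treat both sorts together. For a pair $u=(u_A,u_K)$, let
$u[s:=z]$ be $u$ with its $s$-coordinate replaced by $z$. In a model, let
$\acc{A}$ relate $(x,y)$ to the pairs $(z,y)$ with $xR_yz$, and let $\acc{K}$
relate $(x,y)$ to the pairs $(x,z)$ with $yS_xz$. Thus $\Box_s$ is the box of
the relation $\acc{s}$.

\subsection{Tableau Calculus}

\begin{dfn}
Let $\theta$ be an NNF formula containing $n$ distinct nominals. A
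\emph{naming} for $\theta$ is a map $\nu$ from these nominals to
$\{0,\dots,n\}$. A \emph{label} is a natural number, and a \emph{position} is
a pair of labels. An \emph{entry} is an expression $u:\psi$ or $u\acc{s}v$,
where $u,v$ are positions and $\psi$ is in NNF.
\end{dfn}

\begin{dfn}
\label{defclosed}
Given $\nu$, a set of entries is \emph{closed} if it contains
\begin{enumerate}[(i)]
  \item $u:p$ and $v:\neg p$, where $p\in\Prop_s$ and $u_s=v_s$; or
  \item $u:c$ with $u_s\neq\nu(c)$, or $u:\neg c$ with $u_s=\nu(c)$, where
        $c\in\Nom_s$ occurs in $\theta$.
\end{enumerate}
Otherwise it is \emph{open}.
\end{dfn}

\begin{dfn}
A \emph{$\nu$-tableau} for $\theta$ is a tree grown from the root
$(0,0):\theta$ by applying the following rules to open branches.
\begin{itemize}
  \item[{$[\land]$}] From $u:\psi\land\chi$, add $u:\psi$ and $u:\chi$.
  \item[{$[\lor]$}] From $u:\psi\lor\chi$, split into a branch with $u:\psi$
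        and a branch with $u:\chi$.
  \item[{$[@]$}] From $u:@_c\psi$, where $c\in\Nom_s$, add
        $u[s:=\nu(c)]:\psi$.
  \item[{$[\Box]$}] From $u:\Box_s\psi$ and $u\acc{s}v$, add $v:\psi$.
  \item[{$[\Dia]$}] From $u:\Dia_s\psi$, split into one branch for each
        $z\in\{0,\dots,n,m\}$, where $m$ is the least label above $n$ not yet
        on the branch. On the branch for $z$, add $u\acc{s}v$ and $v:\psi$,
        where $v=u[s:=z]$.
\end{itemize}
One of the first four rules is applied only if it adds a new entry to every
resulting branch. The rule $[\Dia]$ is applied only if there is no $v$ with
both $u\acc{s}v$ and $v:\psi$ on the branch. An open branch is
\emph{saturated} if no rule can be applied to it. A tableau is \emph{closed}
if all its branches are.
\end{dfn}

\begin{dfn}[provability]
Let $\theta$ be the NNF of $\neg\varphi$. Then $\varphi$ is \emph{provable} in
$\TN$ if $\theta$ has a closed $\nu$-tableau for each of the finitely many
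namings $\nu$.
\end{dfn}

Both devices used here have precedents. Settling the facts about named points
in a first move is familiar from the game of Areces et al.\ \cite{areces} for
hybrid logic. An existential rule that tries old names as well as a new one
was proposed by Burgess and studied by Boolos \cite{boolos}. Our rule $[\Dia]$
tries only the old labels $0,\dots,n$.

\subsection{Termination and Completeness}

\begin{thm}
\label{thmterm}
Every tableau of $\TN$ is finite, in whatever order the rules are applied.
\end{thm}

\begin{proof}
Fix a branch $\Theta$ of a $\nu$-tableau for $\theta$. We assign a
\emph{level} $\ell$ to its labels and positions. The labels $0,\dots,n$ have
level $0$. The level of a position is the larger of the levels of its
coordinates. A label $m>n$ first appears when $[\Dia]$ is applied at some
position $u$, and we put $\ell(m)=\ell(u)+1$.

Every entry $u\acc{s}v$ comes from $[\Dia]$, so it has $\ell(v)\le\ell(u)+1$.
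Hence each of the five rules passes from $u:\psi$ to entries $v:\chi$ in which
$\chi$ is a proper subformula of $\psi$ and $\ell(v)\le\ell(u)+1$. By
induction along $\Theta$, in every entry $u:\psi$ the formula $\psi$ is a
subformula of $\theta$ and
\[
  \ell(u)+|\psi|\le|\theta| .
\]
In particular, no label has level above $|\theta|$.

Let $L_j$ be the number of labels of level at most $j$. A label of level $j+1$
comes from an entry $u:\Dia_s\psi$ with $\ell(u)=j$, and each such entry is
used at most once. So $L_0=n+1$ and $L_{j+1}\le L_j+|\theta|L_j^2$. Therefore
$\Theta$ has finitely many labels, and so finitely many distinct entries.
Every rule application adds a new entry, so $\Theta$ is finite. The tableau is
finitely branching, and K\H{o}nig's lemma completes the proof.
\end{proof}

\begin{lem}
\label{lemsound}
If $\theta$ is satisfiable, then for some naming $\nu$ every $\nu$-tableau for
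$\theta$ has an open branch.
\end{lem}

\begin{proof}
Let $\M,w\models\theta$. For each sort $s$, the set
\[
  D_s=\{w_s\}\cup\{c^V \mid c\in\Nom_s \text{ occurs in }\theta\}
\]
has at most $n+1$ elements. List them without repetition as
$f_s(0)=w_s,f_s(1),\dots$, and define $\nu$ by $f_s(\nu(c))=c^V$. For all $z$
in the domain of $f_s$ and all $c\in\Nom_s$ in $\theta$, we then have
\begin{equation}
  f_s(z)=c^V \iff z=\nu(c). \tag{$\dagger$}
\end{equation}
Put $f(u)=(f_A(u_A),f_K(u_K))$. Call $u:\psi$ \emph{true} if $f(u)$ is defined
and satisfies $\psi$ in $\M$. Call $u\acc{s}v$ \emph{true} if $f(u)$ and
$f(v)$ are defined and $f(u)\acc{s}f(v)$ in $\M$.

Given a $\nu$-tableau, we follow a branch of true entries. Along the way we
extend the $f_s$ to new labels as they appear, keeping $(\dagger)$. The root
is true. The rules $[\land]$ and $[\Box]$ preserve truth, and so does $[@]$,
since $f_s(\nu(c))=c^V$. At $[\lor]$ we choose a true disjunct. At $[\Dia]$,
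applied to $u:\Dia_s\psi$, take $e\in W_s$ such that $f(u)[s:=e]$ is a
$\acc{s}$-successor of $f(u)$ satisfying $\psi$. If $e\in D_s$, choose the
$z\le n$ with $f_s(z)=e$. Otherwise choose $z=m$ and set $f_s(m)=e$; both
sides of $(\dagger)$ are false for this label.

The resulting branch is open. Indeed, case (i) of Definition \ref{defclosed}
would put $f_s(u_s)$ both inside and outside $V(p)$, and case (ii) would
contradict $(\dagger)$.
\end{proof}

\begin{lem}
\label{lemmodel}
If a $\nu$-tableau for $\theta$ has a saturated branch $\Theta$, then $\theta$
is satisfiable in a finite AK model.
\end{lem}

\begin{proof}
Let both $W_A$ and $W_K$ consist of $0,\dots,n$ and the labels on $\Theta$.
These sets are finite by Theorem \ref{thmterm}. Define $\M$ by
\begin{align*}
  xR_yz &\iff \text{the entry } (x,y)\acc{A}(z,y) \text{ is on } \Theta,\\
  yS_xz &\iff \text{the entry } (x,y)\acc{K}(x,z) \text{ is on } \Theta.
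\end{align*}
Put $V(p)=\{u_s \mid u:p \text{ is on }\Theta\}$ for $p\in\Prop_s$. Put
$c^V=\nu(c)$ for the nominals of $\theta$, and $c^V=0$ for the others. An
entry $u\acc{s}v$ changes at most the $s$-coordinate, so $u\acc{s}v$ holds in
$\M$ exactly when it is on $\Theta$.

We show by induction on $\psi$ that $\M,u\models\psi$ whenever $u:\psi$ is on
$\Theta$. For $p$ this is the definition of $V$. For $\neg p$ it holds because
case (i) of Definition \ref{defclosed} fails, and for $c$ and $\neg c$ because
case (ii) fails. In the remaining cases, saturation puts the following on
$\Theta$:
\begin{itemize}
  \item for a conjunction both conjuncts, and for a disjunction some disjunct,
        at $u$;
  \item for $@_c\chi$ with $c\in\Nom_s$, the entry $u[s:=c^V]:\chi$;
  \item for $\Box_s\chi$, the entry $v:\chi$ for every $v$ with $u\acc{s}v$;
  \item for $\Dia_s\chi$, the entry $v:\chi$ for some $v$ with $u\acc{s}v$.
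\end{itemize}
In each case the induction hypothesis gives the truth condition of $\psi$ at
$u$. In particular, $\M,(0,0)\models\theta$.
\end{proof}

\begin{thm}
\label{thmcomplete}
A formula $\varphi\in\LAK$ is provable in $\TN$ if and only if
$\models_{\mathrm{AK}}\varphi$.
\end{thm}

\begin{proof}
Let $\theta$ be the NNF of $\neg\varphi$. If $\varphi$ is not valid, then it
is not provable, by Lemma \ref{lemsound}. Suppose $\varphi$ is valid. For each
naming, apply the rules until none applies, which happens by Theorem
\ref{thmterm}. An open branch would be saturated, and Lemma \ref{lemmodel}
would make $\theta$ satisfiable. So all these tableaux are closed.
\end{proof}

\begin{cor}
Validity over the class of all AK models is decidable, and every formula that
is not valid has a finite countermodel.
\end{cor}

\begin{proof}
Fully expand one tableau for each naming. If all are closed, the formula is
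valid by Theorem \ref{thmcomplete}. Otherwise Lemma \ref{lemmodel} gives a
finite countermodel.
\end{proof}

\subsection{Comparison with the Original Calculus}
\label{seccompare}

We finally explain why we did not keep the calculus $\TAK$ of
\cite[Section 5.1]{nishimura}. Nothing above depends on this subsection.

The entries of $\TAK$ have the form $@_a@_k\psi$. Besides decomposition rules,
it has the following two equality rules and their analogues for the sort $K$.
The rule $[\mathit{Ref}_A]$ adds $@_a@_ka$ for any $a$ and $k$ on the branch.
The rule $[\mathit{Id}_A]$ derives $@_b@_k\psi$ from $@_a@_k\psi$ and
$@_a@_kb$, unless the first premise is an accessibility formula, that is, the
record of an edge to a new nominal made by a diamond rule. Below, $a,b,c$ are
distinct nominals of sort $A$, and $k,l$ are distinct nominals of sort $K$.

\begin{ex}[an infinite branch]
Start from $@_c@_k@_a\Dia_Aa$ and obtain $@_a@_k\Dia_Aa$. The diamond rule
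gives $@_b@_ka$ for a new $b$. Then $[\mathit{Ref}_A]$ gives $@_b@_kb$, and
two uses of $[\mathit{Id}_A]$ give first $@_a@_kb$ and then $@_b@_k\Dia_Aa$.
The last formula is new. It is not an accessibility formula, because $a$
occurs in the root. So the diamond rule applies to it, and the same steps
repeat forever with further new nominals. The branch contains no negated atom
and never closes.
\end{ex}

\begin{ex}[an unprovable valid formula]
The formula
\[
  \theta=@_ab\land @_l(@_ap_A\land @_b\neg p_A)\qquad(p_A\in\Prop_A)
\]
is unsatisfiable. In $\TAK$, decomposing $@_c@_k\theta$ ends in $@_a@_kb$,
$@_a@_lp_A$ and $@_b@_l\neg p_A$. The only non-trivial uses of the
$\mathit{Id}$ rules copy formulas between the prefixes $@_a@_k$ and $@_b@_k$,
and these prefixes carry only $a$, $b$ and $k$. Closure requires either a
negated nominal, or a variable and its negation under the same nominal of its
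sort. Neither occurs, so $\neg\theta$ is unprovable in $\TAK$. What is missing
is a way to carry an equality from $k$ to $l$, such as the rigidity rule in
Sano's calculus for the epistemic logic of friendship \cite{sano2017}.

In $\TN$, the tableau for $\theta$ closes by case (ii) of Definition
\ref{defclosed} if $\nu(a)\ne\nu(b)$, and by case (i) if $\nu(a)=\nu(b)$.
\end{ex}

Thus Theorems 5.9 and 5.14 of \cite{nishimura} fail for the rules as printed
there. Theorems \ref{thmterm} and \ref{thmcomplete} establish the
corresponding statements for $\TN$, with the same language and the same models.

\section{Future Work}
\label{secfuture}

The embedding allows conditions on the epistemic relations, whereas our
calculus treats only unrestricted AK models. The usual rule for a transitive
relation copies a boxed formula without shortening it, so the level argument
would have to be revised for that case. Also, our bound on the number of
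labels is crude. It does not answer the question, raised in \cite{nishimura},
whether the logic is PSPACE-complete.

\begin{thebibliography}{99}

\bibitem{areces}
C.~Areces, P.~Blackburn \& M.~Marx (1999):
\emph{A Road-Map on Complexity for Hybrid Logics}.
In: Computer Science Logic, LNCS 1683, Springer, pp.~307--321.

\bibitem{bolander}
T.~Bolander \& P.~Blackburn (2007):
\emph{Termination for Hybrid Tableaus}.
Journal of Logic and Computation 17(3), pp.~517--554.

\bibitem{boolos}
G.~Boolos (1984):
\emph{Trees and Finite Satisfiability: Proof of a Conjecture of Burgess}.
Notre Dame Journal of Formal Logic 25(3), pp.~193--197.

\bibitem{cerioli}
M.~Cerioli \& J.~Meseguer (1997):
\emph{May I Borrow Your Logic? (Transporting Logical Structures along Maps)}.
Theoretical Computer Science 173(2), pp.~311--347.

\bibitem{hintikka}
J.~Hintikka (1962):
\emph{Knowledge and Belief}. Cornell University Press.

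\bibitem{li}
D.~Li, S.~Ghosh, F.~Liu \& Y.~Tu (2021):
\emph{On the Subtle Nature of a Simple Logic of the Hide and Seek Game}.
In: WoLLIC 2021, Springer, pp.~201--218.

\bibitem{mossakowski}
T.~Mossakowski, R.~Diaconescu \& A.~Tarlecki (2009):
\emph{What is a Logic Translation?}
Logica Universalis 3(1), pp.~95--124.

\bibitem{nishimura}
Y.~Nishimura (2024):
\emph{Agent-Knowledge Logic for Alternative Epistemic Logic}.
arXiv:2405.13398.

\bibitem{journal}
Y.~Nishimura (2025):
\emph{Agent-Knowledge Logic for Alternative Epistemic Logic}.
Bulletin of the Section of Logic 54(4), pp.~607--642,
doi:10.18778/0138-0680.2025.19.

\bibitem{sano2011}
K.~Sano (2011):
\emph{Paper Review: Logic in the Community}.
Journal of the Japanese Society for Artificial Intelligence 26(6),
pp.~703--707. In Japanese.

\bibitem{sano2017}
K.~Sano (2017):
\emph{Axiomatizing Epistemic Logic of Friendship via Tree Sequent Calculus}.
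arXiv:1704.07149.

\bibitem{seligman}
J.~Seligman, F.~Liu \& P.~Girard (2011):
\emph{Logic in the Community}.
In: 4th Indian Conference on Logic and Its Applications, Springer,
pp.~178--188.

\end{thebibliography}

\end{document}
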